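# Schedule generation with performance guarantees for the job-shop problem with sequence-dependent setup times: the role of the number of machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study makespan minimization in a job-shop with $n$ jobs, $m$ machines and $N=nm$ operations of positive duration. Setup times are sequence-dependent, may be asymmetric, and satisfy the triangle inequality. We give a deterministic polynomial algorithm with ratio $O(\sqrt{\log N})\exp\sqrt{2\ln m\ln N}$. Unless P = NP, the constant 2 cannot be lowered, and no ratio polynomial in $m$ is achievable. More precisely, if P ≠ NP and $n=\lceil m^c\rceil$, the best achievable exponent of $m$ is $\sqrt{2c}-1/2+O(1/\sqrt c)$ as $c$ grows. For each fixed $m$, we obtain expected ratio $O(\log^m n)$ in polynomial time and ratio $O(\log n)$ in quasi-polynomial time.

## Introduction

A schedule generation scheme (SGS) turns a priority rule into a schedule. It is dominant if some priority vector leads it to an optimum. Artigues, Lopez and Ayache (2005) studied this property for the job-shop problem with sequence-dependent setup times (SDST-JSP). They proved that the semi-active and serial schemes are dominant, whereas their extensions of the algorithm of Giffler and Thompson (1960) are not. Their experiments led them to conclude that setup times make the problem much harder and that more elaborate heuristics are needed. Dominance only says that a good priority vector exists. This paper asks how good a vector can be computed in polynomial time.

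Without setup times much is known. Every non-delay schedule is within a factor $m$ of the optimum. Shmoys, Stein and Wein (1994) and Goldberg et al. (2001) obtained polylogarithmic ratios, and Jansen, Solis-Oba and Sviridenko (2003) gave an approximation scheme for a fixed number of machines and of operations per job. Mastrolilli and Svensson (2011) derived a conditional, almost logarithmic lower bound from graph colouring. Recently, Ma et al. (2027) showed that the threshold for flow-shops is $\Theta(\log m)$ unless P = NP. Guruswami, Ren and Tang (2026) proved conditional polylogarithmic hardness for unit tasks on dedicated machines under arbitrary precedence constraints.

With setup times, one machine gives the asymmetric travelling salesman path problem. It has a constant ratio by Feige and Singh (2007) and Svensson, Tarnawski and Végh (2020); see also Traub and Vygen (2020). Averbakh and Berman (1999) obtained a ratio linear in $m$ for flow-shops whose machines travel in a symmetric network. Under arbitrary precedence constraints, hardness results for related sequencing problems are due to Charikar et al. (1997) and Bhatia, Khuller and Naor (2000). For the SDST-JSP itself there are exact methods, such as that of Brucker and Thiele (1996), and many heuristics. We know of no published guarantee better than the elementary $O(N)$, even for three machines, and of no published polynomial lower bound.

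We show that the answer depends on the number of machines in an unexpected way. Throughout, durations are positive and the triangle inequality holds. Let $\varphi$ be the piecewise linear function with $\varphi(0)=0$, $\varphi(1)=1$, $\varphi(3)=2$, $\varphi(6)=3$, and so on through the triangular numbers. For $n=\lceil m^c\rceil$, ratio $O(m^{\varphi(c+1)})$ is achievable and ratio $m^{\varphi(c)-\varepsilon}$ is NP-hard. The difference between the two exponents tends to 0 as $c$ grows, while both tend to infinity. When $m$ is fixed, a randomized polynomial scheme achieves a polylogarithmic ratio.

Several general ideas are borrowed. These are the dual approximation of Hochbaum and Shmoys (1987), the recursive guessing of midpoints of Chekuri and Pál (2005), and cuts at a random radius as in Bartal (1996). Amplifying a gap by substituting one instance into another appears in Jiang and Li (1995) and in Bhatia, Khuller and Naor (2000).

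Section 1 states the problem. Section 2 presents the schemes and their guarantees. Section 3 proves the lower bound, and Section 4 lists what remains open.

## 1. The job-shop problem with sequence-dependent setup times

There are $n\ge2$ jobs and $m\ge2$ machines. Each job is a sequence of $m$ operations, one on each machine. Let $O$ be the set of the $N=nm$ operations. Durations $p_o$ are positive integers. Setup times $s_{a,b}$ between operations of a machine, and initial setup times $s_{0,o}$, are non-negative integers. Start times $t$ form a feasible schedule if

(1) $\quad t_o\ge s_{0,o}$ for every $o$,

(2) $\quad t_b\ge t_a+p_a$ whenever $a$ precedes $b$ in a job,

(3) $\quad t_b\ge t_a+p_a+s_{a,b}$ or $t_a\ge t_b+p_b+s_{b,a}$ whenever $a\ne b$ share a machine.

On each machine $s_{a,c}\le s_{a,b}+s_{b,c}$. The smallest makespan $\max_o(t_o+p_o)$ is denoted by $C^*$. An algorithm has ratio $\rho$ if its makespan never exceeds $\rho C^*$. This is the model of Artigues, Lopez and Ayache (2005), except that we exclude zero durations.

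Their semi-active SGS, run with the start times of a feasible schedule as priorities, starts no operation later than in that schedule. Each algorithm below may therefore be read as a way of computing a priority vector.

*Example* 1

In the first example of that paper, job 1 visits machines 1, 2 with durations 2, 1, and job 2 visits machines 2, 1 with durations 5, 2. Only machine 1 has setups. The initial ones are 1 and 2, and switching from job 2 to job 1 takes 3. Let the opposite switch take a large time $x$. Then $C^*\le13$. The extended Giffler-Thompson and non-delay schemes all put job 1 first on machine 1, so their makespan exceeds $x$ whatever the priority rule.

Our bounds use the function

(4) $\quad\displaystyle\varphi(c)=\min_{d=1,2,\dots}\Big(\frac cd+\frac{d-1}2\Big)\qquad(c\ge0).$

The minimum is attained when $d(d-1)/2\le c\le d(d+1)/2$. Thus $\varphi$ interpolates linearly between the values $\varphi(d(d+1)/2)=d$. The arithmetic-geometric mean inequality and the concavity of the square root give

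(5) $\quad\sqrt{2c}-\tfrac12\le\varphi(c)\le\sqrt{2c+\tfrac14}-\tfrac12\le\sqrt{2c}.$

## 2. Schedule generation schemes with a performance guarantee

### 2.1. General principles and definitions

*Lags and timings*

Two distinct operations are *related* if they share a job or a machine. Their *lag* is

$$\ell(a,b)=\begin{cases}p_a+s_{a,b}&\text{if they share a machine,}\\ p_a&\text{if $a$ precedes $b$ in a job,}\\ +\infty&\text{if $b$ precedes $a$ in a job.}\end{cases}$$

Lags are positive and satisfy the triangle inequality on each machine.

*Definition* 1

A *timing* of $S\subseteq O$ is a real vector $(t_o)_{o\in S}$ such that every related pair satisfies $t_b-t_a\ge\ell(a,b)$ or $t_a-t_b\ge\ell(b,a)$. Its *span* is $\max t-\min t$, or 0 if $S$ is empty.

An optimal schedule is a timing of $O$ of span at most $C^*$. Conversely, a timing of $O$ of span $w$, shifted to begin at $\max_o s_{0,o}$, is a feasible schedule of makespan at most $w+2C^*$. It is therefore enough to find timings of small span.

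*Forced arcs*

For $D>0$, let $G(S,D)$ be the digraph on $S$ with an arc $(a,b)$ whenever $a,b$ are related and $\ell(b,a)>D$. We speak of *job arcs* and *machine arcs*. A timing is *$D$-bounded* if $t_a<t_b$ for every arc $(a,b)$ of $G(S,D)$. It is then $D'$-bounded for every $D'\ge D$. Every timing of span at most $D$ is $D$-bounded.

*Lemma* 1

Let $S$ be partitioned into $S_1,\dots,S_r$ so that no arc of $G(S,D)$ goes from a part to an earlier part. From $D$-bounded timings of the parts, of spans $w_1,\dots,w_r$, one obtains a $D$-bounded timing of $S$ of span at most $\sum_i w_i+(r-1)D$. In particular, if $G(S,D)$ is acyclic, one obtains a $D$-bounded timing of span at most $|S|D$.

*Proof*

Place the timings one after another, with gaps of length $D$. If $a$ is related to an operation $b$ of a later part, then $(b,a)$ is not an arc, so $\ell(a,b)\le D\le t_b-t_a$. All arcs go forward in time. For the last assertion, take singletons in topological order. □

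We call these the *concatenation with gap $D$* and the *topological timing*.

*Machine paths*

We use the following result (Feige and Singh (2007) with Svensson, Tarnawski and Végh (2020)). There are an integer constant $\alpha\ge1$ and a polynomial algorithm which, for asymmetric distances satisfying the triangle inequality, finds a Hamiltonian path at most $\alpha$ times longer than a shortest one. Free endpoints are handled by trying all pairs.

Given $S$, let $Q_k$ be the path found for the operations of $S$ on machine $k$, with distances $\ell$. If $S$ has a timing of span at most $B$, every $Q_k$ has length at most $\alpha B$.

Suppose that the paths have length at most $\alpha B$, and that $X\subseteq S$ contains at most one operation of each job. Give each operation of $X$ its distance from the start of its path, measured along the path. By the triangle inequality this is a timing of $X$ of span at most $\alpha B$. We call it the *path timing*.

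### 2.2. The prefix SGS

Put $\beta=\alpha+1$. Fix $S$, a budget $B$, paths $Q_k$ of length at most $\alpha B$, and $G=G(S,\beta B)$. Let $A(k,i)$ consist of the first $i$ operations of $Q_k$ and all their ancestors in $G$.

A *sweep* of a set $U\subseteq S$ removes all sources of the induced digraph $G[U]$. These belong to distinct jobs, so they have a path timing.

The paths may order the operations very differently from a good timing. The next lemma shows that any initial part of such a timing can still be covered by one prefix per machine, followed by $m$ sweeps.

*Lemma* 2

Let $t$ be a timing of $S$ of span at most $B$, let $\tau$ be real, and let $P=\{o\in S:t_o\le\tau\}$. There are indices $i_1,\dots,i_m$ such that

(a) $A(k,i_k)\subseteq P$ for every $k$;

(b) if $U\subseteq S$ is disjoint from every $A(k,i_k)$, then $m$ successive sweeps of $U$ remove all of $U\cap P$.

*Proof*

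Arcs of $G$ go forward in $t$, so $P$ is closed under taking ancestors. Let $i_k$ be the position in $Q_k$ of the last operation that is the tail of a machine arc with head in $P$. Put $i_k=0$ if there is none.

(a) Let $a$ be that operation and $(a,b)$ the arc, with $b\in P$. Then $a\in P$. Let $a'\ne b$ precede $a$ in $Q_k$. Since $\ell(a',a)\le\alpha B$,

$$\ell(b,a')\ge\ell(b,a)-\ell(a',a)>\beta B-\alpha B=B.$$

Hence $t_{a'}<t_b$ and $a'\in P$. The whole prefix lies in $P$, and so do its ancestors.

(b) Every arc of $G[U]$ with head in $P$ is a job arc, and its tail is in $P$. So each sweep removes the first remaining operation in $P$ of every job that has one. A job has $m$ operations. □

The scheme has levels $h=0,\dots,d-1$. It uses positive integers $b_1,\dots,b_{d-1}$ and budgets $B_h=B_{h-1}/b_h$. It is given in Figure 1.

> **Algorithm** PrefixSGS$(S,h)$
>
> 1. Fail if $G(S,\beta B_h)$ has a circuit. If $h=d-1$, return the topological timing with $D=\beta B_h$.
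> 2. Compute the paths $Q_k$. Fail if one is longer than $\alpha B_h$. Set $U=S$.
> 3. Repeat the following round $b_{h+1}$ times.
>    - For $k=1,\dots,m$, find $i$ such that PrefixSGS$(U\cap A(k,i),h+1)$ succeeds, and either $i=|Q_k|$ or the same call with $i+1$ fails. Record $U\cap A(k,i)$ with the returned timing, and remove it from $U$.
>    - Perform $m$ sweeps of $U$, recording each removed set with its path timing.
> 4. Fail if $U\ne\emptyset$. Otherwise return the concatenation of the recorded timings with gap $\beta B_h$.

*Figure* 1. The prefix SGS

A call on the empty set succeeds. The index $i$ is found by bisection, keeping a successful index (initially 0) and a larger failing one (initially $|Q_k|+1$, by convention). This takes $O(\log n)$ calls and does not require success to be monotone in $i$.

*Lemma* 3

Put $a_{d-1}=0$ and $a_h=ma_{h+1}+3\beta mb_{h+1}$. A successful call PrefixSGS$(S,h)$ returns a $\beta B_h$-bounded timing of span at most $a_hB_h+\beta|S|B_{d-1}$. The call succeeds whenever $S$ has a timing of span at most $B_h$.

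*Proof*

We use downward induction on $h$. The case $h=d-1$ follows from Lemma 1.

Each recorded set is closed under predecessors in the current digraph $G[U]$, and its timing is $\beta B_h$-bounded. Hence Lemma 1 applies. The $mb_{h+1}$ recursively timed sets are disjoint, so their spans sum to at most $ma_{h+1}B_h+\beta|S|B_{d-1}$. The sweeps and gaps add at most $(\alpha+2\beta)mb_{h+1}B_h$. This proves the first assertion.

Now let $t$ be a timing of $S$ with values in $[0,B_h]$. Put $P_0=\emptyset$ and $P_r=\{o\in S:t_o\le rB_{h+1}\}$ for $r\ge1$. We claim that $U\cap P_r$ is empty after round $r$.

Assume this for $r-1$. During round $r$, every subset of $U\cap P_r$ has span at most $B_{h+1}$ in $t$, so the call on it succeeds. Take the indices $i_k$ of Lemma 2 for $P_r$. By (a), the call for machine $k$ succeeds for every $i\le i_k$. The selected index is therefore at least $i_k$. After the $m$ selections, $U$ is disjoint from every $A(k,i_k)$, and (b) proves the claim. Since $P_{b_{h+1}}=S$, the call succeeds. □

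*Theorem* 1

Let $\Phi=m^{\varphi(\log_mN)}$. For the SDST-JSP of Section 1, there is a deterministic polynomial algorithm with ratio $O\big(\Phi\sqrt{\log_mN}\big)$. Moreover $\Phi\le\exp\sqrt{2\ln m\ln N}$.

*Proof*

Choose $d$ with $m^{d(d-1)/2}\le N\le m^{d(d+1)/2}$. Then

$$\Phi^d=Nm^{d(d-1)/2},\qquad \Phi\ge m^{d-1},\qquad d-1\le\sqrt{2\log_mN}.$$

Take $b_h=\lceil\Phi/m^h\rceil\le2\Phi/m^h$. The product of the $b_h$ lies between $N/\Phi$ and $2^{d-1}N/\Phi$. By Lemma 3, a successful call PrefixSGS$(O,0)$ has span at most

$$\Big(3\beta\sum_{h=1}^{d-1}m^hb_h+\beta\Phi\Big)B_0\le6\beta d\,\Phi B_0 .$$

Try $B_0=1,2,4,\dots$. The first success occurs with $B_0\le2C^*$, which gives the ratio.

For one value of $B_0$, the number of calls at any level is at most

$$\prod_{h=1}^{d-1}\big(b_h\,m\,O(\log n)\big)\le N\cdot O(\log n)^{d-1}=N^{1+o(1)}.$$

Each call does polynomial work apart from its recursive calls. The bound on $\Phi$ follows from (5). □

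The factor $m$ lost at each level comes from choosing the prefixes one at a time. Enumerating them jointly removes it.

*Theorem* 2

For the SDST-JSP of Section 1, there is a deterministic algorithm with ratio $O(m\log N)$ and running time $N^{O(m\log N)}$ times a polynomial in the input length.

*Proof*

Take $d-1=\lceil\log_2N\rceil$ and all $b_h=2$. In each of the two rounds, replace the $m$ selections by a single call on $U\cap\bigcup_kA(k,i_k)$. Try all choices of the indices for both rounds, at most $(n+1)^{2m}$ in number, and return any successful outcome.

If $S$ has a timing of span at most $B_h$, the indices of Lemma 2 succeed, as in the proof of Lemma 3. An outcome consists of two recursive timings, $2m$ sweeps and $2m+1$ gaps. The span bound of Lemma 3 thus holds with $a_h=a_{h+1}+5\beta m$. Since $NB_{d-1}\le B_0$, the final span is $O(m\log N)B_0$. We choose $B_0$ by doubling as before. □

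### 2.3. The splitting SGS

For fixed $m$, the enumeration can be replaced by a random cut around the median operation of a machine. Operations that the cut cannot place form subproblems with one machine fewer. Let $J$ be a positive integer.

*Lemma* 4

Suppose that $G(S,B)$ is acyclic and that $S$ has $x\ge1$ operations on machine $k$. One can compute a random ordered partition $S^1,\dots,S^5$ of $S$ such that

(a) no arc of $G(S,B)$ goes to an earlier part;

(b) on machine $k$, the sets $S^1$ and $S^5$ have at most $\lfloor x/2\rfloor$ operations each, and $S^2$ and $S^4$ have none;

(c) all lags between operations of $S^3$ on machine $k$ are at most $2JB$;

(d) for every timing of $S$ of span $w\le B$, the expected sum of the spans of its restrictions to $S^1$, $S^3$ and $S^5$ is at most $(1+2/J)w$.

*Proof*

Let $z$ be the $\lceil x/2\rceil$-th operation of machine $k$ in a topological order. Among the other operations of $S$ on that machine, define

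$$F^-_j=\{a:\ell(z,a)>jB\},\qquad F^+_j=\{a:\ell(a,z)>jB\}.$$

Write $X^\downarrow$ for $X$ together with its ancestors, and $X^\uparrow$ for $X$ together with its descendants. Draw $j$ uniformly from $\{1,\dots,J\}$. Put $S^1=(F^-_j)^\downarrow$ and $S^5=(F^+_j)^\uparrow$. These consist respectively of proper ancestors and proper descendants of $z$. Hence they are disjoint and satisfy (b).

Let $Z$ be the set of remaining operations of machine $k$; it contains $z$. We have $S^1\cap Z^\uparrow=\emptyset$, $S^5\cap Z^\downarrow=\emptyset$ and $S^5\subseteq Z^\uparrow$. Put

$$S^2=S\setminus(S^1\cup Z^\uparrow),\qquad S^3=Z^\uparrow\cap Z^\downarrow,\qquad S^4=Z^\uparrow\setminus(S^3\cup S^5).$$

The unions of the first one, two, three and four parts are $S^1$, $S\setminus Z^\uparrow$, $(S\setminus Z^\uparrow)\cup Z^\downarrow$ and $S\setminus S^5$. Each is closed under ancestors, which gives (a). The operations of $S^3$ on machine $k$ are exactly $Z$. This completes (b), and the triangle inequality through $z$ gives (c).

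For (d), let $t$ take values in $[0,w]$. Let $f_j$ be the largest time in $F^-_j$, or 0 if this set is empty. Let $f'_j$ be the smallest time in $F^+_j$, or $w$ if it is empty. Arcs go forward in $t$, so $S^1$ lies in $[0,f_j]$ and $S^5$ in $[f'_j,w]$.

Take $a\in F^-_{j+1}$ and $b\in Z$. Either $b=z$ or $\ell(z,b)\le jB$. In both cases $\ell(b,a)>B$, so $t_a<t_b$. Symmetrically, $F^+_{j+1}$ comes after $Z$. Thus $Z$, and hence $S^3$, lies in $[f_{j+1},f'_{j+1}]$. The three spans sum to at most

$$w+(f_j-f_{j+1})+(f'_{j+1}-f'_j).$$

Summed over $j=1,\dots,J$, each bracket telescopes to at most $w$. □

Put $\Lambda=m(\lfloor\log_2n\rfloor+1)$, and let $J$ be the least power of two with $J\ge2\alpha m\Lambda$. Given $B_0$, the *scales* are the numbers $2^{-i}B_0$ for $0\le i\le\lceil\log_2N\rceil$. Let $B_{\min}$ be the smallest scale. The scheme is given in Figure 2.

> **Algorithm** SplitSGS$(S,B)$
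>
> 1. Fail if $G(S,B)$ has a circuit or some $Q_k$ is longer than $\alpha B$.
> 2. If $S$ uses at most one machine, return its path timing. Otherwise, if $B=B_{\min}$, return the topological timing with $D=B$.
> 3. Let the *centre* be $S$. For $k=1,\dots,m$, if the centre uses machine $k$, replace it by the five parts of Lemma 4, in order. The third part becomes the centre.
> 4. Replace the final centre by $m$ parts, the $i$-th containing those of its operations that are $i$-th in their job. Give these parts their path timings.
> 5. For each other non-empty part $X$, call SplitSGS$(X,B')$ for every scale $B'\le B$, with fresh random choices. Keep a returned timing of least span. Fail if there is none.
> 6. Return the concatenation with gap $2JB$.

*Figure* 2. The splitting SGS

*Theorem* 3

For every fixed $m$, there is a randomized polynomial algorithm for the SDST-JSP of Section 1 that always returns a feasible schedule and has expected makespan $O(\log^m n)\,C^*$.

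*Proof*

*Feasibility.* By induction, every returned timing is $2JB$-bounded. Indeed, $G(S,2JB)$ is a subgraph of $G(S,B)$. By Lemma 4(c) it has only job arcs inside the final centre. With Lemma 4(a), this shows that Lemma 1 applies in step 6.

*Running time.* Let $\nu(S)$ be the sum of $\lfloor\log_2x_k\rfloor+1$ over the machines $k$ on which $S$ has $x_k\ge1$ operations. By Lemma 4(b), every part treated in step 5 has smaller $\nu$ than $S$. The depth is thus at most $\Lambda$. A call is identified by one of its operations and by the non-increasing sequence of scales leading to it. There are at most $N2^{\Lambda+\lceil\log_2N\rceil+1}=n^{O(m)}$ calls.

*Ratio.* We run SplitSGS$(O,B_0)$ for $B_0=1,2,4,\dots$, up to twice the sum of the data, and keep the best result. Let $w(S)$ be the span of $S$ in a fixed optimal schedule. Consider the run with $w(O)\le B_0<2w(O)$, and let $B(S)$ be the least scale with $B(S)\ge w(S)$.

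Put $\gamma=(1+2/J)^m$, so that $\gamma^\Lambda\le e$. Define $\rho_1=\alpha$ and, for $\mu\ge2$,

$$\rho_{\mu,0}=0,\qquad\rho_{\mu,\nu}=\gamma\rho_{\mu,\nu-1}+2m\rho_{\mu-1}+22mJ,\qquad\rho_\mu=\rho_{\mu,\Lambda}.$$

If $S$ uses at most one machine, SplitSGS$(S,B(S))$ returns a span of at most $\rho_1w(S)$. We claim the following for $\mu\ge2$. If $S$ uses at most $\mu$ machines and $\nu(S)\le\nu$, this call never fails, and its expected span is at most

(6) $\quad\rho_{\mu,\nu}\,w(S)+|S|B_{\min}.$

We argue by induction on $\mu$, then on $\nu$. Step 1 does not fail, and (6) is clear if the call ends in step 2. Otherwise $B(S)<2w(S)$. Each part $X$ of step 5 is tried with the scale $B(X)\le B(S)$, so the induction hypothesis applies to it, conditionally on the partition. There are three contributions to the span.

- The first and fifth parts of the cuts have expected total $w$ at most $\gamma w(S)$, by at most $m$ applications of Lemma 4(d). They contribute at most $\gamma\rho_{\mu,\nu-1}w(S)$.
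- There are at most $2m$ second and fourth parts, each using at most $\mu-1$ machines. They contribute at most $2m\rho_{\mu-1}w(S)$.
- The centre and the gaps contribute at most $(m\alpha+10mJ)B(S)\le22mJw(S)$.

The additive terms $|X|B_{\min}$ sum to at most $|S|B_{\min}$. This proves (6).

It follows that $\rho_\mu\le e\Lambda(2m\rho_{\mu-1}+22mJ)$. Both $\Lambda$ and $J$ are $O(\log n)$, so $\rho_m=O(\log^mn)$. Finally $NB_{\min}\le B_0\le2C^*$. □

## 3. A lower bound for all polynomial schemes

We use the following theorem of Feige and Kilian (1998), derandomized by Zuckerman (2007, proof of Theorem 1.2). For every fixed $\eta>0$, given a graph $H$ on a set $V$ of $v$ vertices, and with $q=\lfloor v^\eta\rfloor$, it is NP-hard to distinguish two cases:

- *yes*: $H$ can be properly coloured with $q$ colours;
- *no*: every independent set of $H$ has at most $q$ vertices.

We may assume that $v$ exceeds any given constant.

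### 3.1. Construction of the instances

*Definition* 2

A *skeleton* is a job-shop with zero durations in which each job visits each machine at most once. Each machine has a set of *types*, with a non-negative distance $\delta$ that satisfies $\delta(\tau,\tau)=0$ and the triangle inequality. Each operation has a type, and $s_{a,b}$ is the distance from the type of $a$ to that of $b$.

A *schedule* of a skeleton is a vector $t$ satisfying (2) and (3). It is *ordered* if the operations have a linear order, compatible with the jobs, along which $t$ is non-decreasing and in which $t_b-t_a\ge s_{a,b}$ whenever $a$ comes before $b$ on a machine.

Fix positive integers $k_1,\dots,k_d$ and $\eta<1/2$. Put $T_0=1$ and

$$K_h=v^{k_h},\quad q_h=q^{k_h},\quad g_h=\Big\lfloor\frac{K_h}{16q_h}\Big\rfloor\ge1,\quad R_h=g_1\cdots g_{h-1},\quad T_h=g_hR_hT_{h-1}.$$

Thus $R_1=1$ and $T_h=R_{h+1}T_{h-1}$.

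The skeleton $I_0$ is empty. The skeleton $I_h$ contains, for each word $u\in V^{k_h}$, a chain of $R_h$ copies of $I_{h-1}$. All copies use the same machines, so the numbers of machines of successive levels add up while their gaps multiply. Write $\Delta=T_{h-1}$.

*Machines of $I_h$*

- The *inherited* machines are those of $I_{h-1}$. Their types are pairs $(r,\tau)$, with $1\le r\le R_h$ and $\tau$ an old type. The distance from $(r,\tau)$ to $(r',\tau')$ is 0 if $r<r'$, is $\min(\delta(\tau,\tau'),\Delta)$ if $r=r'$, and is $\Delta$ if $r>r'$.
- Each word $u$ has two *clock* machines $(u,0)$ and $(u,1)$. Their types are integers. The distance from $i$ to $j$ is 0 if $i\le j$, and $T_h$ otherwise.
- There is a *test* machine $(x,i,e)$ for each *bank* $x\in\{1,\dots,K_h\}$, each position $i\le k_h$, and each set $e$ that is an edge or a single vertex of $H$. Its types are the vertices of $e$. Distinct types are at distance $\Delta$ in both directions.

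All distances are at most $T_h$. The triangle inequality is clear on clock and test machines. On an inherited machine, a two-step path in which $r$ decreases costs at least $\Delta$, which bounds every distance there. In any other two-step path, either the direct distance is 0 or $r$ is constant, and truncation at $\Delta$ preserves the inequality.

*Jobs of $I_h$*

For each word $u$ and each $r\le R_h$ there is a *block* $(u,r)$ of jobs. It contains

- a copy of every job of $I_{h-1}$, with each type $\tau$ replaced by $(r,\tau)$;
- one job which, for $x=1,\dots,K_h$ in turn, visits all machines $(x,i,e)$ with $u_i\in e$, with type $u_i$. Its operations in bank $x$ form the *test* $(u,r,x)$.

Every job of the block also receives a first operation of type $2r$ on machine $(u,r\bmod2)$, and a last operation of type $2r+1$ on machine $(u,(r+1)\bmod2)$. No job visits a machine twice.

The number $n_h$ of jobs satisfies $n_h=K_hR_h(n_{h-1}+1)$, and $K_hR_h\le K_1\cdots K_h$. Hence $I_d$ has at most

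(7) $\quad\displaystyle 2^d\prod_{h=1}^d(K_1\cdots K_h)$ jobs and $\displaystyle\sum_{h=1}^dK_h(2+k_hv^2)$ machines.

### 3.2. Analysis of the two cases

*Lemma* 5

In the yes case, for $h\ge1$, the skeleton $I_h$ has an ordered schedule of span at most $Y_h=T_{h-1}\prod_{j\le h}(2q_j)$.

*Proof*

We use induction, with $Y_0=0$. Group the words by their sequence of colours. This gives at most $q_h$ classes, which we process one after another with gaps $\Delta$.

Within a class, take $r=1,\dots,R_h$ in turn, without gaps, and process the blocks $(u,r)$ of the class together as follows. Start all their first operations, and then all their tests, at one instant. From that instant follow the ordered schedule of $I_{h-1}$, with the copies of each operation consecutive and simultaneous. At its end, start all their last operations.

Each clock machine sees non-decreasing types. Within a class, a test machine sees at most one type, because the ends of an edge have different colours. Within a class, inherited machines follow the schedule of $I_{h-1}$ for each $r$, and increasing $r$ is free. Between classes, the gap $\Delta$ covers any setup on an inherited or test machine.

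The span is at most $q_h(R_hY_{h-1}+T_{h-1})$. This is at most $Y_h$, since $R_hT_{h-2}=T_{h-1}$ for $h\ge2$. □

*Lemma* 6

In the no case, for $h\ge1$, every schedule of $I_h$ has span at least $T_h$.

*Proof*

We use induction on $h$. Suppose that a schedule has span less than $T_h$.

The last operations of block $(u,r)$ and the first operations of block $(u,r+1)$ lie on one clock machine, with types $2r+1$ and $2r+2$. Reversing such a pair costs $T_h$. So no operation of block $(u,r)$ starts later than an operation of block $(u,r+1)$.

If $h\ge2$, each block has span at least $\Delta$. Otherwise, within the block, $t_b-t_a\ge\min(\delta,\Delta)$ would imply $t_b-t_a\ge\delta$. The block would then contain a schedule of $I_{h-1}$ of span less than $T_{h-1}$.

Call a test *slow* if its span is at least $\Delta/2$, and *fast* otherwise. The $K_hR_h$ tests of a word occupy intervals with disjoint interiors. Hence fewer than $2T_h/\Delta=2g_hR_h\le K_hR_h/2$ of them are slow. At least half of all tests are thus fast. Each bank has $K_hR_h$ tests, so some bank $x$ has at least $K_hR_h/2$ fast tests.

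Cover the schedule by at most $3g_hR_h$ half-open slots of length $\Delta/2$. Consider the fast tests of bank $x$ that begin in one slot. Any two of their operations start less than $\Delta$ apart. If two of their words had adjacent letters at a position $i$, forming an edge $e$, then (3) would fail on machine $(x,i,e)$. So at each position the letters form an independent set, and at most $q_h$ words occur.

Each word occurs at most twice in the slot. For $h=1$ it has only one block. For $h\ge2$, tests in blocks $r$ and $r'\ge r+2$ are separated by a block of span at least $\Delta$.

Counting the fast tests of bank $x$ gives

$$\tfrac12K_hR_h\le2q_h\cdot3g_hR_h\le\tfrac38K_hR_h,$$

a contradiction. □

### 3.3. The approximation threshold

*Theorem* 4

For every fixed rational $c>0$ and every $\varepsilon>0$, it is NP-hard to approximate the SDST-JSP within $m^{\varphi(c)-\varepsilon}$ on instances with $n=\lceil m^c\rceil$. This holds with unit durations, no initial setups, and asymmetric setup times satisfying the triangle inequality.

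*Proof*

Choose $d$ with $d(d-1)/2<c\le d(d+1)/2$. Put $\sigma=c/d-(d-1)/2\in(0,1]$, so that $\varphi(c)=\sigma+d-1$. Let $k$ be a large integer constant with $\sigma k$ integral. Take $k_1=\sigma k$ and $k_2=\dots=k_d=k$. Then

$$\sum_{h=1}^dk_h=\varphi(c)k,\qquad\sum_{h=1}^d(k_1+\dots+k_h)=ck.$$

Set $m=v^{k+3}$ and $n=\lceil m^c\rceil$. By (7), for large $v$ the skeleton $I_d$ has at most $m$ machines and at most $n$ jobs. Add empty jobs and machines to reach these numbers.

Give each machine a new type $*$, at distance 0 from every type, and with distance $T_d$ from $*$ to every other type. The triangle inequality persists because no distance exceeds $T_d$. At the end of each job, append an operation of type $*$ on each machine it has not visited. An ordered schedule extends with the same span, by placing the new operations last, at its final instant.

Now give every operation duration 1 and multiply all setup times by $N=nm$. This is an SDST-JSP instance, built in polynomial time.

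In the yes case, take the ordered schedule $t$ of Lemma 5, beginning at 0. Start the operation $o$ of rank $i\in\{0,\dots,N-1\}$ at time $Nt_o+i$. This is feasible, so $C^*\le N(Y_d+1)\le2NY_d$.

In the no case, dividing the start times of a feasible schedule by $N$ gives a schedule of $I_d$. By Lemma 6, $C^*\ge NT_d$.

Since $g_h\ge K_h/(32q_h)$, the quotient of the two bounds is

$$\frac{T_d}{2Y_d}=\frac12\prod_{h=1}^d\frac{g_h}{2q_h}\ge\frac{v^{(1-2\eta)\varphi(c)k}}{2\cdot64^d}.$$

For small $\eta$, large $k$ and large $v$, this exceeds $v^{(k+3)(\varphi(c)-\varepsilon)}=m^{\varphi(c)-\varepsilon}$. □

For rational $c>0$, let $\theta(c)$ be the infimum of the exponents $x$ such that a deterministic polynomial algorithm has ratio $O(m^x)$ on the instances with $n=\lceil m^c\rceil$.

*Corollary* 1

Assume P ≠ NP. Then $\varphi(c)\le\theta(c)\le\varphi(c+1)$, and hence

$$\sqrt{2c}-\tfrac12\le\theta(c)\le\sqrt{2c+\tfrac94}-\tfrac12 .$$

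For any constants $A$ and $0<\kappa<2$, no deterministic polynomial algorithm has ratio $O\big((m\log N)^A\big)$ or $O\big(\log^AN\cdot\exp\sqrt{\kappa\ln m\ln N}\big)$ on all instances.

*Proof*

The bounds on $\theta$ follow from Theorems 1 and 4 and from (5). When $n=\lceil m^c\rceil$, the two ratios are $m^{A+o(1)}$ and $m^{\sqrt{\kappa(c+1)}+o(1)}$. For large $c$, both exponents are smaller than $\sqrt{2c}-1/2$. □

*Table* 1. Summary of the results

| Instances | Ratio | Status |
|---|---|---|
| all | $O(\sqrt{\log N})\exp\sqrt{2\ln m\ln N}$ | deterministic polynomial time |
| $n=\lceil m^c\rceil$ | $O(m^{\varphi(c+1)})$ | deterministic polynomial time |
| $n=\lceil m^c\rceil$ | $m^{\varphi(c)-\varepsilon}$ | NP-hard |
| $m$ fixed | $O(\log^mn)$ in expectation | randomized polynomial time |
| all | $O(m\log N)$ | deterministic, $N^{O(m\log N)}$ calls |

## 4. Concluding remarks

The lower bound applies to every deterministic heuristic that makes polynomially many passes with polynomially computable priority rules, whether or not its SGS is dominant. It gives a worst-case counterpart to the difficulty that Artigues, Lopez and Ayache (2005) observed experimentally.

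The growth beyond linear in $m$ is due to asymmetry. With symmetric setup times, every lag on a machine is at most $2C^*$. For $B\ge C^*$ the digraph $G(O,\beta B)$ then has only job arcs, and $m$ sweeps give ratio $O(m)$.

Two questions remain open. The first is the exact value of $\theta(c)$ between $\varphi(c)$ and $\varphi(c+1)$. The second concerns fixed $m$: we prove no lower bound matching Theorems 2 and 3, and we do not know whether ratio $O(\log n)$ is attainable in polynomial time. The schemes were designed for their worst-case behaviour and have not been tested on benchmark instances.
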